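\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Qb}{\mathcal{Q}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Err}{\mathcal{E}_T}

\title{Exploration in Parameter and Action Space:\\ An Analysis by Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vemula, Sun and Bagnell bounded the cost of random policy search by the number
of parameters when parameters are perturbed, and by the horizon and the action
dimension when actions are perturbed. We give a short, self-contained proof of
their results that needs neither a smoothed objective nor Stokes' theorem. The
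bias of the gradient estimate is controlled by pairing each perturbation with
its mirror image and applying the mean value theorem. One descent inequality
then covers both methods, and improves the action space rate from $T^{-1/4}$ to
$T^{-1/3}$. We also show that a noise factor $\sigma$ in the original parameter
space bound must be read as $\sigma^{2/3}$ when $\sigma$ is small.
\end{abstract}

\section{Introduction}

A learner without a model of its environment can still estimate a policy
gradient, by making a random perturbation and observing the cost. It may perturb
the $d$ parameters of the policy. It may also perturb a $p$-dimensional action
at one of the $H$ steps of an episode, and pass the result through the policy's
Jacobian. \citet{vemula} compared these two choices. Their main result is a pair
of rates of convergence to a stationary point (their Theorems 2 and 3), one
governed by $d$ and the other by $p$ and $H$. Their Theorem 1 makes the same
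comparison for online linear regression.

The original proofs rest on smoothing. A function is replaced by its average
over a ball, whose gradient is identified with the mean of the estimator by the
Stokes identity of \citet{flaxman}. The conclusions are then carried back to the
true objective, as in \citet{ghadimi} and \citet{nesterov}. Beyond this
identity, the two rates take five lemmas and two separate descent arguments.

Later work shortens the descent step. \citet{ajalloeian} analyze biased gradient
descent directly on the true objective. \citet{kumar} take a similar view of
discounted action space search, with a Gaussian smoothing of the $Q$-function.
With one pair of rollouts per iteration they obtain $T^{-1/4}$, or $T^{-1/3}$ if
the $Q$-function has a Lipschitz Hessian. The shortest proof we can assemble from
the literature combines such a descent lemma with a dimension-free bound on the
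bias of the spherical estimator. That bound, however, is still derived from the
ball average and Stokes' theorem \citep{feng,akhavan,hikima}. The elementary
alternative, a pointwise bound on the Taylor remainder in the tradition of
\citet{spall}, loses a factor $\sqrt d$ in the bias and turns $d^2$ into $d^3$ in
the sample complexity. This leaves a question: \emph{can one-variable calculus
give these rates with their dependence on dimension intact?}

We show that it can. Reflect the perturbation $u\in\R^n$ in the hyperplane
orthogonal to the bias, which we take to point along the first axis. The two
perturbed points differ in one coordinate, so the mean value theorem writes that
coordinate of the estimator's mean as an average of nearby partial derivatives.
The weights are $nu_1^2$. They are nonnegative and have mean one, so no factor of
$n$ appears. Pairing the ends of a chord is a classical device, which also
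underlies the textbook proof of the divergence theorem. The saving here is that
the average never has to be identified, so there is no ball, no ratio of surface
area to volume, and no smoothed function to differentiate. We do not know of an
earlier analysis of these algorithms along this route.

Altogether, both rates follow by substitution into two lemmas of a few lines
each (Appendices~\ref{app:parameter} and~\ref{app:action}). The regression
theorem needs neither, because its estimators have no bias at all
(Appendix~\ref{app:regression}). Theorems 1--3 keep their original numbers.
Two supplements are included: a proof of the policy gradient formula, which
\citet{vemula} quote, and an example showing that their exponent of $\sigma$
cannot hold uniformly as $\sigma\to0$.

\section{Problem Setup}

Norms are Euclidean for vectors and operator norms for matrices. A function is
$\beta$-smooth if it is differentiable with $\beta$-Lipschitz gradient. We write
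$u\sim\Sph_n$ for a uniform unit vector in $\R^n$, drawn afresh at each
iteration. By symmetry, $\E[uu^\top]=I/n$.

\subsection{Multi-step Control: Reinforcement Learning}

An episode starts at $s_0\sim\mu$ and has steps $t=0,\dots,H-1$. The action
$a_t\in\R^p$ costs $c(s_t,a_t)$ and leads to
$s_{t+1}\sim\mathbb{P}(\cdot\mid s_t,a_t)$. For a deterministic policy
$\pi(\theta,\cdot)$ with $\theta\in\R^d$, set $V^H_\theta=0$ and
\[
Q^t_\theta(s,a)=c(s,a)+\E_{s'\sim\mathbb{P}(\cdot\mid s,a)}V^{t+1}_\theta(s'),
\quad V^t_\theta(s)=Q^t_\theta(s,\pi(\theta,s)),
\quad J(\theta)=\E_{s\sim\mu}V^0_\theta(s).
\]
Total costs are bounded, so that $|Q^t_\theta|\le\Qb$ and $|J|\le\Qb$.
(\citet{vemula} write only the upper bound, but their proofs also use a lower
bound, for instance when they bound the initial optimality gap by $\Qb$.)
The algorithms start from any $\theta_1$ and iterate
$\theta_{i+1}=\theta_i-\alpha g_i$. We measure them by
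\[
\Err=\frac1T\sum_{i=1}^T\E\|\nabla J(\theta_i)\|^2 .
\]
A rollout returns the queried value plus noise. Given the query and the past,
the noise has mean zero and variance at most $\sigma^2$. We write $\E_i$ for
expectation given everything before the random draws of iteration $i$.

\subsection{One-Step Control: Online Linear Regression with Partial Information}

In round $i$ an adversary fixes $s_i\in\R^b$ and $a_i\in\R$ without seeing that
round's perturbation. The loss is $c_i(\theta)=(\theta^\top s_i-a_i)^2$, and the
only feedback is the squared error of the learner's prediction. Parameters lie in
a closed convex set $\Theta\subset\R^b$. We assume $\|s_i\|\le C_s$, and
$\|\theta\|\le C_\theta$ and $c_i(\theta)\le C$ for $\theta\in\Theta$. These
constants do not depend on $b$ or $T$.

\section{Online Linear Regression with Partial Information}

Both methods start in $\Theta$ and take $\theta_{i+1}$ to be the projection of
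$\theta_i-\alpha g_i$ onto $\Theta$.

\subsection{Exploration in Parameter Space}
Draw $u\sim\Sph_b$, predict $(\theta_i+\delta u)^\top s_i$, and set
$g_i=\frac b\delta\,c_i(\theta_i+\delta u)\,u$.

\subsection{Exploration in Action Space}
Draw a uniform sign $e$, predict $\theta_i^\top s_i+\delta e$, and set
$g_i=\frac1\delta(\theta_i^\top s_i+\delta e-a_i)^2\,e\,s_i$.

\subsection{Analysis}
Let $n$ be the dimension of the perturbation: $n=b$ for the first method and
$n=1$ for the second.

\begin{theorem}\label{thm:regression}
Fix constants $\kappa_1,\kappa_2>0$, and let $\alpha=\kappa_1\delta/(n\sqrt T)$
and $\delta=\kappa_2\sqrt n\,T^{-1/4}$. Then both methods satisfy, uniformly over
$\theta^\star\in\Theta$,
\[
\frac1T\,\E\sum_{i=1}^T\bigl(c_i(\theta_i)-c_i(\theta^\star)\bigr)
\le\Oh\bigl(\sqrt n\,T^{-1/4}\bigr).
\]
\end{theorem}

Both tunings of \citet{vemula} have this form. We therefore recover their bounds
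$\Oh(\sqrt b\,T^{-1/4})$ in parameter space and $\Oh(T^{-1/4})$ in action space.

\section{Reinforcement Learning}

In this section $\Oh(\cdot)$ hides the Lipschitz and smoothness constants, which
we take to be positive. The proofs give $\alpha$ and $\delta$ explicitly.

\subsection{Exploration in Parameter Space}

Iteration $i$ draws $u\sim\Sph_d$ and runs two episodes, which return
$J_i^\pm=J(\theta_i\pm\delta u)+\eta_i^\pm$. It then uses
\begin{equation}\label{eq:gpar}
g_i=\frac{d\,(J_i^+-J_i^-)}{2\delta}\,u .
\end{equation}

\paragraph{Assumptions and Analysis}
Let $J$ be $G$-Lipschitz and $L$-smooth.

\begin{theorem}\label{thm:parameter}
For every $T\ge1$ there are $\alpha,\delta>0$ for which the method
\eqref{eq:gpar} satisfies
\begin{equation}\label{eq:ratepar}
\Err\le5\,dG\Bigl(\frac{L\Qb}{T}\Bigr)^{1/2}
+5L\Bigl(\frac{\Qb\,d^2\sigma^2}{T}\Bigr)^{1/3}.
\end{equation}
Hence, for any fixed $\sigma_0>0$ and uniformly over
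$\sigma\in\{0\}\cup[\sigma_0,\infty)$,
\begin{equation}\label{eq:printed}
\Err\le\Oh\bigl(\Qb^{1/2}d\,T^{-1/2}+\Qb^{1/3}d^{2/3}T^{-1/3}\sigma\bigr).
\end{equation}
\end{theorem}

\citet{vemula} state \eqref{eq:printed} with no condition on $\sigma$. Carrying
out the last optimization in their proof gives $\sigma^{2/3}$, as in
\eqref{eq:ratepar}. For $\sigma\ge1$ this is the stronger of the two bounds. For
small $\sigma$ it cannot be improved, however the method is tuned.

\begin{proposition}\label{prop:lower}
There is an absolute constant $\kappa>0$ with the following property. For each
$\sigma\in(0,1]$ there are a problem with $d=H=1$, $G=L=2$, costs in $[0,6]$ and
i.i.d.\ noise of variance $\sigma^2$, and a starting point, such that the method
\eqref{eq:gpar} has $\Err\ge\kappa(\sigma^2/T)^{1/3}$ for all
$T\ge\sigma^{-4}$ and all $\alpha,\delta>0$.
\end{proposition}

Letting $T\to\infty$ and then $\sigma\to0$ shows that \eqref{eq:printed} is false
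with one constant for all $\sigma$. The dependence on $\sigma_0$ is thus
necessary.

\subsection{Exploration in Action Space}

Iteration $i$ draws $u\sim\Sph_p$ and, independently, a uniform
$t\in\{0,\dots,H-1\}$. It runs one episode of $\pi(\theta_i,\cdot)$ with
$\delta u$ added to the action at step $t$. The cost from that step onward is
$\tilde Q_i=Q^t_{\theta_i}(s_t,\pi(\theta_i,s_t)+\delta u)+\tilde\eta_i$. Writing
$\nabla_\theta\pi$ for the $d\times p$ Jacobian, it uses
\begin{equation}\label{eq:gact}
g_i=H\,\nabla_\theta\pi(\theta_i,s_t)\,\frac{p\,\tilde Q_i}{\delta}\,u .
\end{equation}

\paragraph{Assumptions and Analysis}
We keep the original assumptions. The objective $J$ is $G$-Lipschitz and
$L$-smooth, each $\pi(\cdot,s)$ is differentiable and $K$-Lipschitz, and each
$Q^t_\theta(s,\cdot)$ is $W$-Lipschitz and $U$-smooth. The estimator is modeled on
the deterministic policy gradient formula \citep{silver},
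\begin{equation}\label{eq:dpg}
\nabla J(\theta)=\sum_{t=0}^{H-1}
\E_\theta\bigl[\nabla_\theta\pi(\theta,s_t)\,\nabla_aQ^t_\theta(s_t,a_t)\bigr],
\end{equation}
where $\E_\theta$ averages over an episode with $a_t=\pi(\theta,s_t)$.

\begin{theorem}\label{thm:action}
For every $T\ge1$ there are $\alpha,\delta>0$ for which the method
\eqref{eq:gact} satisfies
\begin{equation}\label{eq:rateact}
\Err\le5\,(K^4U^2L)^{1/3}
\Bigl(\frac{H^4p^2(\Qb^3+\sigma^2\Qb)}{T}\Bigr)^{1/3},
\end{equation}
and consequently
\begin{equation}\label{eq:quarter}
\Err\le\Oh\bigl(T^{-1/4}Hp^{1/2}(\Qb^3+\sigma^2\Qb)^{1/4}\bigr).
\end{equation}
\end{theorem}

The bound \eqref{eq:quarter} is the one in \citet{vemula}. The improvement
\eqref{eq:rateact} comes from charging for the square of the bias, as
\citet{ajalloeian} do, where the original proof charges for its first power.

\section{Conclusion}

One reflection and one descent inequality account for both rates. For fixed $\Qb$
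and $\sigma$, reaching $\Err\le\epsilon\le1$ takes $\Oh(d^2/\epsilon^3)$ episodes
in parameter space and $\Oh(p^2H^4/\epsilon^3)$ in action space. The two upper
bounds now have the same power of $\epsilon$, so comparing them amounts to
comparing $d$ with $pH^2$.

\appendix

\section{Proof of Theorem~\ref{thm:regression}}\label{app:regression}

One-point estimates are unbiased for quadratic losses, a fact also exploited by
\citet{shamir}. The argument of \citet{zinkevich} therefore applies to the losses
themselves.

\begin{proof}[Proof of Theorem~\ref{thm:regression}]
If $\delta>1$, the average regret is at most $C\le C\delta$, which suffices. Let
$\delta\le1$ and $r_i=\theta_i^\top s_i-a_i$. The two estimators are
\[
\tfrac b\delta(r_i+\delta u^\top s_i)^2u
\qquad\text{and}\qquad
\tfrac1\delta(r_i+\delta e)^2e\,s_i ,
\]
and both have norm $\Oh(n/\delta)$. Expand the squares. All terms but the cross
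term are odd in the perturbation, so in both cases
$\E_ig_i=2r_is_i=\nabla c_i(\theta_i)$. Projection does not increase the distance
to $\theta^\star$, so
\[
2\alpha\langle g_i,\theta_i-\theta^\star\rangle
\le\|\theta_i-\theta^\star\|^2-\|\theta_{i+1}-\theta^\star\|^2+\alpha^2\|g_i\|^2 .
\]
By convexity, the left side has expectation at least
$2\alpha\,\E[c_i(\theta_i)-c_i(\theta^\star)]$. Summing over $i$ bounds the
average regret by
\[
\frac{2C_\theta^2}{\alpha T}+\Oh\Bigl(\frac{\alpha n^2}{\delta^2}\Bigr)
=\Oh\Bigl(\frac{n}{\delta\sqrt T}\Bigr)=\Oh(\sqrt n\,T^{-1/4}).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:parameter}}\label{app:parameter}

We begin with the two lemmas shared by both rates. For $f:\R^n\to\R$, let
\[
D_\delta f(x)=\frac n\delta\,\E_{u\sim\Sph_n}[f(x+\delta u)\,u].
\]
The inequality below is known; \citet{feng} derive it from the divergence
theorem, with an additional factor $n/(n+1)$. Our contribution is its proof.

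\begin{lemma}\label{lem:reflect}
If $f$ is $\beta$-smooth, then $\|D_\delta f(x)-\nabla f(x)\|\le\beta\delta$.
\end{lemma}

\begin{proof}
Choose orthonormal coordinates in which $D_\delta f(x)-\nabla f(x)$ lies along the
first axis. Let $u'$ be $u$ with its first coordinate negated. The segment from
$x+\delta u'$ to $x+\delta u$ stays within distance $\delta$ of $x$, so the mean
value theorem gives
\[
f(x+\delta u)-f(x+\delta u')=2\delta u_1\bigl(\partial_1f(x)+\rho(u)\bigr),
\qquad|\rho(u)|\le\beta\delta .
\]
Multiply by $nu_1/(2\delta)$ and take expectations. Since $u'$ has the law of $u$
and $u_1'=-u_1$, the left side becomes the first coordinate of $D_\delta f(x)$.
Since $\E[nu_1^2]=1$, the right side is within $\beta\delta$ of $\partial_1f(x)$.
\end{proof}

The second lemma is a standard estimate for biased gradient descent; compare
\citet{ghadimi} and \citet{ajalloeian}. Put $\tau=\sqrt{L\Qb/T}$.

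\begin{lemma}\label{lem:descent}
Suppose that $\|\E_ig_i-\nabla J(\theta_i)\|\le B$ and $\E_i\|g_i\|^2\le M^2$ for
all $i$. Then the step size $\alpha=2\tau/(LM)$ gives $\Err\le B^2+4M\tau$.
\end{lemma}

\begin{proof}
By $L$-smoothness and the inequality $2\langle x,y\rangle\ge\|x\|^2-\|x-y\|^2$,
\begin{align*}
\E_iJ(\theta_{i+1})-J(\theta_i)
&\le-\alpha\langle\nabla J(\theta_i),\E_ig_i\rangle+\tfrac12L\alpha^2M^2\\
&\le-\tfrac\alpha2\bigl(\|\nabla J(\theta_i)\|^2-B^2-L\alpha M^2\bigr).
\end{align*}
Take expectations and sum over $i$. As $|J|\le\Qb$, we get
$\Err\le B^2+L\alpha M^2+4\Qb/(\alpha T)=B^2+4M\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parameter}]
The noise has mean zero and $-u$ has the law of $u$, so
$\E_ig_i=D_\delta J(\theta_i)$. By Lemma~\ref{lem:reflect} we may take
$B=L\delta$. Since $\|g_i\|\le dG+d(|\eta_i^+|+|\eta_i^-|)/(2\delta)$, the triangle
inequality in mean square lets us take $M=d(G+\sigma/\delta)$.
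Lemma~\ref{lem:descent} gives
\[
\Err\le4dG\tau+L^2\delta^2+4d\sigma\tau/\delta .
\]
If $\sigma>0$, choose $\delta^3=d\sigma\tau/L^2$; the last two terms then sum to
$5L(\Qb d^2\sigma^2/T)^{1/3}$. If $\sigma=0$, choose $\delta^2=dG\tau/L^2$. This
proves \eqref{eq:ratepar}. On the stated range
$\sigma^{2/3}\le\sigma_0^{-1/3}\sigma$, which gives \eqref{eq:printed}.
\end{proof}

\section{Proof of Theorem~\ref{thm:action}}\label{app:action}

\begin{proof}[Proof of Theorem~\ref{thm:action}]
The vector $u$ is independent of $(t,s_t)$. Averaging \eqref{eq:gact} over the
noise, then $u$, then $(t,s_t)$ gives
\[
\E_ig_i=\sum_{t=0}^{H-1}\E_{\theta_i}\bigl[\nabla_\theta\pi(\theta_i,s_t)\,
D_\delta Q^t_{\theta_i}(s_t,a_t)\bigr],
\]
where $D_\delta$ acts on the action. This is \eqref{eq:dpg} with $D_\delta$ in
place of $\nabla_a$. As $\|\nabla_\theta\pi\|\le K$, Lemma~\ref{lem:reflect} lets
us take $B=HKU\delta$. As $\E_i\tilde Q_i^2\le R^2:=\Qb^2+\sigma^2$, we may take
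$M=HKpR/\delta$. Lemma~\ref{lem:descent} gives
\[
\Err\le(HKU\delta)^2+4HKpR\tau/\delta .
\]
With $\delta^3=pR\tau/(HKU^2)$ the right side is
$5(H^4K^4U^2p^2R^2\tau^2)^{1/3}$, which is \eqref{eq:rateact}. Finally
$\Err\le G^2$, so $\Err\le G^{1/2}\Err^{3/4}$, and \eqref{eq:quarter} follows for
every $T$.
\end{proof}

\citet{vemula} take \eqref{eq:dpg} from \citet{silver}. To be self-contained, we
verify it under the present assumptions. We follow the familiar route through the
performance difference identity of \citet{kakade}, used in continuous time by
\citet{cheng}.

\begin{proof}[Proof of \eqref{eq:dpg}]
Let $\theta'=\theta+\lambda w$ with $\|w\|=1$ and $\lambda>0$. Along an episode of
$\pi(\theta,\cdot)$, put $a_t'=\pi(\theta',s_t)$ and
\[
A_t=Q^t_{\theta'}(s_t,a_t')-Q^t_{\theta'}(s_t,a_t)
=V^t_{\theta'}(s_t)-c(s_t,a_t)-\E_\theta[V^{t+1}_{\theta'}(s_{t+1})\mid s_t].
\]
The second expression telescopes to give
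$V^k_{\theta'}(s)-V^k_\theta(s)=\sum_{t\ge k}\E_\theta[A_t\mid s_k=s]$, and the
first gives $|A_t|\le WK\lambda$. Hence $V^k_{\theta'}\to V^k_\theta$ and
$Q^k_{\theta'}\to Q^k_\theta$ uniformly as $\lambda\to0$. The action gradients
converge too, since a partial derivative of a $U$-smooth function is within
$U\ell$ of its difference quotient with step $\ell$, for every $\ell>0$. Thus
\[
\frac{A_t}\lambda
=\Bigl\langle\frac{a_t'-a_t}\lambda,\nabla_aQ^t_{\theta'}(s_t,a_t)\Bigr\rangle
+\Oh(UK^2\lambda)
\;\longrightarrow\;
w^\top\nabla_\theta\pi(\theta,s_t)\,\nabla_aQ^t_\theta(s_t,a_t).
\]
Now apply bounded convergence to
$(J(\theta')-J(\theta))/\lambda=\sum_t\E_\theta[A_t/\lambda]$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}

None of the preceding proofs uses this appendix. Here $\lesssim$ and $\Oh(\cdot)$
hide absolute constants.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
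Let $\pi(\theta,s)=\theta$ and $\theta_1=\pi/2$, let $s_0$ be uniform on
$[-\sqrt3\sigma,\sqrt3\sigma]$, and set
\[
c(s,a)=3+f(a)+s,\qquad f(a)=\cos a+\tfrac14\sin a\,|\sin a| .
\]
Costs lie in $[0,6]$, the objective is $J=3+f$, and the noise is $s_0$. From
$f'(a)=-\sin a+\frac12|\sin a|\cos a$ we see that $f$ is $2$-Lipschitz and
$2$-smooth, and that $|f'(a)|\ge\frac12|\sin a|$. Put
\[
m_i=\E\sin^2\theta_i,\qquad m=\frac1T\sum_{i=1}^Tm_i\le4\Err .
\]
By Cauchy--Schwarz, $\sum_{i\le T}\E|\sin\theta_i|\le T\sqrt m$. We must show
$m\gtrsim(\sigma^2/T)^{1/3}$. Since $T\ge\sigma^{-4}$ gives
$\sigma^2\ge(\sigma^2/T)^{1/3}$, we may assume $m\le\kappa_0\sigma^2$ for a small
absolute constant $\kappa_0\le1/8$. The hidden constants in the two steps below
do not depend on $\kappa_0$.

With $\gamma=\alpha/(2\delta)$, the iteration reads
\[
\theta_{i+1}=\theta_i-h(\theta_i)+\xi_i,\qquad
h(\theta)=\gamma\bigl(f(\theta+\delta)-f(\theta-\delta)\bigr),
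\]
where $\xi_i=\gamma u(\eta_i^--\eta_i^+)$ is symmetric, independent of $\theta_i$,
and of variance $2\gamma^2\sigma^2$. Let $r=|\sin\delta|$, so that
$|h(0)|=\gamma r^2/2$. Every $x$ lies within $\frac\pi2|\sin x|$ of
$\pi\mathbb Z$, and $f$ has period $2\pi$, so $|h|,|h'|\lesssim\gamma r$. Moreover
$f(\theta+\pi)=-f(\theta)$, so $|h(\theta)|$ and $h(\theta)\cos\theta$ have period
$\pi$. Comparing $\theta$ with the nearest multiple of $\pi$ gives
\begin{equation}\label{eq:drift}
|h(\theta)|\lesssim\gamma r(r+|\sin\theta|),\qquad
|h(\theta)\cos\theta-h(0)|\lesssim\gamma r|\sin\theta| .
\end{equation}

\emph{Step 1: the evolution of $\sin^2\theta_i$.}
Let $q=\E\sin^2\xi_i$. Then $q=\frac12(1-z^{-2}\sin^2z)$ with
$z=2\sqrt3\gamma\sigma$, so $\min(1,\gamma^2\sigma^2)\lesssim q\le\frac12$. By the
symmetry of $\xi_i$,
\[
m_{i+1}=q+(1-2q)\,\E\sin^2\bigl(\theta_i-h(\theta_i)\bigr)
\ge m_i+q-2qm_i-2\,\E|h(\theta_i)\sin\theta_i| .
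\]
The equality and $m_1=1$ show that $q\le m\le\kappa_0\sigma^2$. For small
$\kappa_0$ this forces $\gamma^2\sigma^2\lesssim q$ and
$\gamma^2\lesssim\kappa_0$. Sum the inequality over $i<k$, use
\eqref{eq:drift}, and average over $k=1,\dots,T$:
\[
m\ge1+\tfrac12(T-1)q-2Tqm-\Oh\bigl(T\gamma r(r\sqrt m+m)\bigr).
\]
Since $q\le m\le1/8$, it follows that
\begin{equation}\label{eq:key}
1+T\gamma^2\sigma^2\lesssim T\gamma r(r\sqrt m+m).
\end{equation}
In particular $r>0$.

\emph{Step 2: the evolution of $\sin\theta_i$.}
Taylor's formula gives
\[
\E\sin\theta_{i+1}-\E\sin\theta_i
=-\E[h(\theta_i)\cos\theta_i]+\Oh(\gamma^2r^2+\gamma^2\sigma^2).
\]
Summing over $i\le T$ and using \eqref{eq:drift}, we obtain
\[
T\gamma r^2=2T|h(0)|
\lesssim T\gamma r\sqrt m+(1+T\gamma^2\sigma^2)+T\gamma^2r^2 .
\]
The middle term is $\Oh(T\gamma r\sqrt m)$ by \eqref{eq:key}. The last term can be
absorbed on the left, because $\gamma^2\lesssim\kappa_0$. Hence
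$r\lesssim\sqrt m$. Returning to \eqref{eq:key},
\[
2\gamma\sigma\sqrt T\le1+T\gamma^2\sigma^2\lesssim T\gamma\,m^{3/2},
\]
and so $m\gtrsim(\sigma^2/T)^{1/3}$.
\end{proof}

\end{document}
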